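\documentclass[11pt]{article}
\usepackage[a4paper, margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\out}{{\mathrm{out}\hbox{-}\mathrm{div}}}
\newcommand{\swap}{{\mathrm{swap}}}
\newcommand{\calL}{{\mathcal{L}}}
\newcommand{\GScat}{{\mathrm{GS/cat}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dn}{{\downarrow}}

\title{\textbf{Polynomial-Size Decompositions and Outer Diversity
of Maximal Condorcet Domains}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\textbf{Abstract:}
A maximal Condorcet domain is an inclusion-maximal set of rankings on
which majority voting produces no cycles. We prove that every such
domain over $m$ candidates is generated by $O(m^9)$ rules, each of
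which concatenates rankings of two smaller candidate sets. It follows
that for every maximal Condorcet domain, given by its never
conditions, a closest vote in swap distance can be found in polynomial
time, and outer diversity has a fully polynomial randomized
approximation scheme. Without maximality, it is NP-hard both to find a
closest vote and to approximate outer diversity within a small
additive constant.
\end{quote}

\section{Introduction}

We study the structure of arbitrary maximal Condorcet domains, with
the aim of measuring how diverse they are. We start with an informal
account of these notions and of what makes the measurement difficult.

A preference domain specifies which rankings of the candidates may be
cast as votes. It is a Condorcet domain if any odd number of its votes
yields a transitive majority relation, and it is maximal if no further
ranking can be admitted without losing this guarantee. The
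single-peaked domain~\citep{black} and the group-separable
domains~\citep{inada} are the standard examples. A voter whose ranking
is not admitted has to settle for a similar one. Outer
diversity~\citep{fssw} expresses the average size of this concession:
It is based on the number of swaps of adjacent candidates that a
random ranking needs in order to enter the domain. \citet{source}
proposed to compare Condorcet domains by this measure, and to look for
those that score best.

To carry out this program, one has to evaluate the measure on a given
domain. For six candidates, \citet{source} evaluated all maximal
Condorcet domains by going over all rankings. With more candidates one
samples rankings instead, and then the task is to find a closest vote
in a domain that may be exponentially large. Polynomial-time
algorithms for this task have been designed separately for
single-peaked, group-separable, and single-crossing
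domains~\citep{fhh,fssw}, and for group-separable domains outer
diversity can even be computed exactly~\citep{source}. Each of these
algorithms follows the axis, tree, or sequence that defines its
domain. The task is NP-hard for certain domains that are not
Condorcet~\citep{fssw}.

An arbitrary maximal Condorcet domain comes with no axis or tree. By
the theorem of \citet{sen}, it is described by one never condition for
each triple of candidates, saying that some member of the triple is
never ranked top, middle, or bottom within it. Much of the structure
theory treats these types of conditions separately. Peak-pit domains,
which use only never-top and never-bottom conditions, are related to
rhombus tilings~\citep{dkk}, and the maximal ones are connected by
adjacent swaps~\citep{li}. Never-middle domains were studied by
\citet{dk} and \citet{ks}. Yet, of the $256\,895$ nonisomorphic
maximal Condorcet domains with six candidates, fewer than $4\%$ belong
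to these two families~\citep{seven,source}.

The closest results that cover all maximal domains represent them by
median graphs~\citep{ps} or by posets on pairs of
candidates~\citep{gp}. If a domain contains two opposite votes, then
this representation is a distributive lattice (see
\citealp{dk}), and a closest vote can be found by a minimum
cut~\citep{picard}. In general, however, these representations cannot
suffice unless $\mathrm{P}=\mathrm{NP}$. They apply to every Condorcet
domain that is closed under majority voting, and we show that for such
domains the problem is NP-hard.

\paragraph{Contributions.}
Our main result is a decomposition theorem for all maximal Condorcet
domains (Theorem~\ref{thm:main}). It says that each of them is built
from single candidates by polynomially many concatenations and unions,
just as the single-peaked and group-separable domains are, and that
the construction can be recovered from the never conditions in
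polynomial time.

From it we obtain one polynomial-time algorithm that finds a closest
vote in any maximal Condorcet domain given by its never conditions.
The algorithm minimizes arbitrary pairwise costs, so it also computes
the best Kemeny consensus within the domain
(Theorem~\ref{thm:opt} and Corollary~\ref{cor:closest}). In turn, this
gives a fully polynomial randomized approximation scheme for outer
diversity (Theorem~\ref{thm:fpras}). Finally, we show that maximality
cannot be dropped. For Condorcet domains given by exactly one never
condition per triple, it is NP-hard to find a closest vote, and to
approximate outer diversity within additive error $1/400$
(Theorem~\ref{thm:hard}). Complete proofs are in
Appendix~\ref{app:proofs}.

\section{Preliminaries}

Let $C$ be a set of $m\geq 3$ candidates. For $A\subseteq C$, we write
$\calL(A)$ for the set of rankings (total orders) of $A$, and we call
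the members of $\calL(C)$ \emph{votes}. We write $a\succ_v b$ if $v$
ranks $a$ above $b$, and $v|_A$ for the restriction of $v$ to $A$. An
\emph{interval} of $v$ is a nonempty set of candidates that occupy
consecutive positions in $v$. If $\sigma$ and $\tau$ rank disjoint
sets, then their \emph{concatenation} $\sigma\tau$ lists $\sigma$
first and $\tau$ below it. We abbreviate an unordered pair $\{x,y\}$
as $xy$.

\subsection{Domains}

A \emph{domain} is a nonempty set $D\subseteq\calL(C)$. It is a
\emph{Condorcet domain} if the majority relation is transitive for
every odd-sized collection of votes from $D$, and it is \emph{maximal}
if no Condorcet domain over $C$ properly contains it. For a triple $T$
of candidates and $x\in T$, the \emph{never-top} condition for $x$
requires that no vote ranks $x$ first within $T$. The
\emph{never-middle} and \emph{never-bottom} conditions forbid the
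second and the third place. We use the classic criterion~\citep{sen}
that the following statements are equivalent:
\begin{enumerate}
\item $D$ is a Condorcet domain;
\item $D$ satisfies a never condition on each triple;
\item there are no candidates $x,y,z$ for which all of
  $x\succ y\succ z$, $y\succ z\succ x$, and $z\succ x\succ y$ occur
  in $D$.
\end{enumerate}

A list of never conditions is \emph{complete} if it has at least one
condition for each triple. A domain is \emph{given by} a list if it
consists of all the votes that satisfy it. A maximal Condorcet domain
is given by every complete list that it satisfies, and we take such a
list as the input of our algorithms. We refer to the following
examples.

\begin{description}
\item[Single-Peaked.] The candidates are placed on an axis. A vote is
  admitted if, for each $k$, its top $k$ candidates form a segment of
  the axis.
\item[Group-Separable.] The candidates are the leaves of a binary
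  tree. The admitted votes are the leaf orders obtained by ordering
  the two children of each internal node in either way.
\item[GS/cat.] This is the group-separable domain of a caterpillar
  tree. Its candidates are $c_1,\dots,c_m$, and it has one vote $v_R$
  for each $R\subseteq\{1,\dots,m-1\}$. This vote ranks $c_i$ above
  all of $c_{i+1},\dots,c_m$ if $i\in R$, and below all of them
  otherwise.
\end{description}

\subsection{Outer Diversity}

The \emph{swap distance} $\swap(u,v)$ counts the pairs of candidates
on which $u$ and $v$ disagree, and
$\swap(D,u)=\min_{v\in D}\swap(u,v)$. The \emph{outer diversity} of
$D$~\citep{fssw} is
\[
  \out(D)=1-\frac{2\cdot\E\,\swap(D,u)}{\binom m2},
\]
where $u$ is drawn uniformly from $\calL(C)$. It lies between $0$ and
$1$.

\section{Decompositions of Maximal Condorcet Domains}

A \emph{decomposition} over $C$ consists of \emph{nodes} and
\emph{rules}. Each node is labeled with a nonempty subset of $C$,
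different nodes may have the same label, and one node with label $C$
is the \emph{root}. A rule has the form $N\to N_1N_2$, where the
labels of nodes $N_1$ and $N_2$ partition the label of node $N$. A
node labeled with a single candidate \emph{generates} the only ranking
of this candidate. Any other node $N$ generates all rankings
$\sigma_1\sigma_2$ such that, for some rule $N\to N_1N_2$, node $N_1$
generates $\sigma_1$ and node $N_2$ generates $\sigma_2$. We speak of
a decomposition \emph{of $D$} if the root generates exactly the votes
of $D$. In other words, this is a context-free grammar for $D$.

For instance, a group-separable domain has a decomposition with two
rules for each internal node of its tree. The single-peaked domain has
one whose nodes are the segments of the axis, and whose rules rank one
of the two endpoints of a segment last. Our main theorem shows that
small decompositions exist regardless of how the never conditions are
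mixed, provided that the domain is maximal.

\begin{theorem}\label{thm:main}
Every maximal Condorcet domain over $m$ candidates has a decomposition
with $O(m^6)$ nodes and $O(m^9)$ rules. It can be computed in
polynomial time from a complete list of never conditions that gives
the domain.
\end{theorem}

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
For an interval $A$ of a vote $v\in D$, consider all the ways of
reordering $A$ that keep the vote in $D$. We call this set the fiber
of $A$. Disjoint intervals can be reordered independently, so fibers
are natural nodes for a decomposition. There are too many of them,
though. Already in $\GScat$, every set of candidates occupies the top
positions of some vote. Hence we must choose carefully where to split
each vote.

We fix a base vote and group the pairs of candidates into classes that
are always reversed together. Every vote is reached from the base vote
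by reversing classes one at a time. Maximality implies that a step
which keeps $A$ an interval does not change its fiber
(Lemma~\ref{lem:common}). So only the classes that break up $A$
matter, and we want these to have a short description.

To this end, we show that two classes which can be reversed
independently act on disjoint or nested sets of candidates
(Lemma~\ref{lem:cross}). Moreover, the classes can be numbered so that
each comes after its prerequisites and after the classes nested inside
it (Lemma~\ref{lem:number}). We split $A$ at a boundary of the
\emph{last} reversed class $J$ that treats two members of $A$
differently. Every other relevant class that reaches across this split
is then a prerequisite of $J$, or of one companion of $J$
(Lemma~\ref{lem:split}). Thus each end of each interval is described
by one of $O(m^2)$ objects, however deep the recursion goes.
\end{proof}

\section{Computing Outer Diversity}

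We first apply Theorem~\ref{thm:main} to maximal domains, and then we
consider what happens without maximality.

\subsection{Maximal Condorcet Domains}

In a decomposition, the order of two candidates is decided by the rule
that separates them. So costs that are sums over pairs can be
minimized by dynamic programming, as was done for axes and trees by
\citet{fhh} and \citet{fssw}.

\begin{theorem}\label{thm:opt}
There is a polynomial-time algorithm that, given a maximal Condorcet
domain $D$ by a complete list of never conditions, and given rational
costs $f(a,b)$ for all distinct $a,b\in C$, finds a vote $v\in D$
minimizing $\sum_{a\succ_v b}f(a,b)$.
\end{theorem}

If $f(a,b)$ is the number of input votes that rank $b$ above $a$, then
we obtain the following result. Its second part asks for a Kemeny
ranking within $D$. Over all of $\calL(C)$, this problem is
NP-hard~\citep{btt}.

\begin{corollary}\label{cor:closest}
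Let $D$ be a maximal Condorcet domain given by a complete list of
never conditions. For each $u\in\calL(C)$, a vote of $D$ closest to
$u$ can be found in polynomial time. More generally, for arbitrary
$u_1,\dots,u_n\in\calL(C)$, a vote $v\in D$ minimizing
$\sum_i\swap(u_i,v)$ can be found in polynomial time.
\end{corollary}

This makes the sampling method of \citet{fssw} available for every
maximal Condorcet domain.

\begin{theorem}\label{thm:fpras}
There is a randomized algorithm that, given a maximal Condorcet domain
$D$ by a complete list of never conditions, and given
$\varepsilon,\delta\in(0,1)$, outputs a number between
$(1-\varepsilon)\out(D)$ and $(1+\varepsilon)\out(D)$ with probability
at least $1-\delta$. Its running time is polynomial in $m$,
$1/\varepsilon$, and $\log(1/\delta)$.
\end{theorem}

\subsection{Nonmaximal Condorcet Domains}

One might suspect that the above results only need a never condition
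on every triple. This is not so. If we alter some of the conditions of
$\GScat$, then the remaining ones still enforce the caterpillar
structure, while the altered ones can encode the edges of an arbitrary
graph.

\begin{theorem}\label{thm:hard}
Consider Condorcet domains $D$, not necessarily maximal, that are
given by exactly one never condition per triple. It is NP-complete to
decide, given $D$, a vote $u$, and an integer $d$, whether
$\swap(D,u)\leq d$. It is NP-hard to approximate $\out(D)$ within
additive error $1/400$. Both claims hold even for subdomains of
$\GScat$.
\end{theorem}

In particular, Theorem~\ref{thm:fpras} does not extend to these
domains unless $\mathrm{NP}=\mathrm{RP}$.

\section{Conclusions}

The recursive structure behind the algorithms for single-peaked and
group-separable domains is present in every maximal Condorcet domain.
As a result, the outer diversity of all these domains can be estimated
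in polynomial time, whereas this is NP-hard for Condorcet domains in
general. Adding votes never decreases outer diversity, so the maximal
domains are the ones that matter in the search for the most diverse
one.

Several questions remain. We do not decide whether $\GScat$ is the
most diverse Condorcet domain for each $m$, as the results of
\citet{source} suggest. Our algorithms assume that the input domain is
maximal and do not test it, and we do not know if outer diversity of
such domains can be computed exactly in polynomial time. Finally, we
have not optimized the exponent in Theorem~\ref{thm:main}, and
experiments with many candidates would call for a smaller one.

\appendix

\section{Missing Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $D$ be a maximal Condorcet domain, given by a complete list of
never conditions.

\paragraph{Classes of pairs.}
We begin by recalling the standard poset description of a median
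graph~\citep{bc} in our setting (see also \citealp{ps,gp}). Take one
Boolean variable for the order of each pair of candidates. On a triple
$\{x,y,z\}$, encode the never-middle condition for $x$ as
$x\succ y\Leftrightarrow x\succ z$, and the never-top condition for
$x$ as
\[
  x\succ y\Rightarrow(z\succ x\wedge z\succ y),\qquad
  x\succ z\Rightarrow(y\succ x\wedge y\succ z).
\]
The never-bottom condition is symmetric. In each case the satisfying
assignments of the three variables are exactly the four permitted
rankings. Thus $D$ is the solution set of a 2-CNF formula. In
particular, $D$ is closed under taking the majority relation of three
votes, and we can find in polynomial time a vote of $D$ with
prescribed orders on given pairs, if there is one.

Fix $e\in D$. \emph{We identify each vote with the set of pairs on
which it disagrees with $e$.} Then $e=\emptyset$. Further, $D$ is
closed under intersection, since $v\cap w$ is the majority of $e$,
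$v$, and $w$. Among the pairs that belong to some vote of $D$, call
two equivalent if they belong to the same votes of $D$. We refer to
the equivalence classes simply as \emph{classes}. Each $v\in D$ is a
union of classes, which we call the classes \emph{of} $v$.

For a class $H$, let $\dn H\in D$ be the intersection of all votes of
$D$ that contain $H$. We write $K\leq H$ if $K\subseteq\dn H$. This is
a partial order on the classes. Two classes are \emph{compatible} if
some vote of $D$ contains both, and they \emph{cross} if they are
compatible and incomparable. All these objects can be computed in
polynomial time.

\begin{lemma}\label{lem:ideal}
The union of a downward closed family of pairwise compatible classes
is a vote of $D$.
\end{lemma}
\begin{proof}
It suffices to check that on any two pairs the union agrees with some
vote of $D$, as then it satisfies every clause. If it contains both
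pairs, this follows from compatibility. If it contains neither, we use
$e$. If it contains exactly one, which lies in class $H$, we use
$\dn H$.
\end{proof}

Two votes of $D$ are \emph{neighbors along} a class $H$ if they
disagree exactly on the pairs of $H$. We will use three consequences
of Lemma~\ref{lem:ideal} without further comment. First, if $H$ is
maximal among the classes of $v\in D$, then $v\setminus H\in D$.
Second, if $v\subseteq w$ are in $D$, then we can walk from $v$ to $w$
within $D$ by adding one class at a time. Third, if $H$ and $J$ cross,
then $\dn H\cup\dn J$ is a vote of $D$ in which both are maximal.

\paragraph{Fibers.}
Let $A$ be an interval of $v\in D$. For $\sigma\in\calL(A)$, let
$v[\sigma]$ be the vote obtained from $v$ by reordering $A$ according
to $\sigma$. The \emph{fiber} of $A$ at $v$ is
\[
  F(v,A)=\{\sigma\in\calL(A): v[\sigma]\in D\}.
\]
The next lemma is the only place where we use the maximality of $D$
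directly.

\begin{lemma}\label{lem:common}
Let $v$ and $v'$ be neighbors along $H$, and let $A$ be an interval of
both. Then:
\begin{enumerate}
\item[(a)] either all pairs of $H$ lie inside $A$, or none does;
\item[(b)] $F(v,A)=F(v',A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
As $A$ is an interval of both votes, for each $z\notin A$ the class
$H$ contains either all pairs between $z$ and $A$, or none of them.

(a) Let $w=v[v'|_A]$. We check that $D\cup\{w\}$ is a Condorcet
domain. On a triple with at most one member in $A$, the vote $w$
agrees with $v$. On a triple inside $A$ it agrees with $v'$. Consider
a triple with $x,y\in A$ and $z\notin A$. If $xy\notin H$, then $w$
agrees with $v$ on it. If $xy\in H$ and $xz,yz\notin H$, then $w$
agrees with $v'$. Otherwise all three pairs are in $H$, so $D$ induces
only two rankings on the triple, and they are opposite. Two opposite
rankings are not cyclic shifts of each other, so adding a third
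ranking cannot produce three cyclic shifts. By maximality, $w\in D$.
Now $v$ and $w$ disagree exactly on those pairs of $H$ that lie inside
$A$. Since $H$ is a class, these are all its pairs or none.

(b) If $H$ lies inside $A$, then $v[\sigma]=v'[\sigma]$ for all
$\sigma$ and we are done. Otherwise, take $\sigma\in F(v,A)$ and let
$w=v'[\sigma]$. On a triple with at most one member in $A$, the vote
$w$ agrees with $v'$. On a triple inside $A$ it agrees with
$v[\sigma]$. Consider a triple with $x,y\in A$ and $z\notin A$. If
$xz,yz\notin H$, then $w$ again agrees with $v[\sigma]$. If
$xz,yz\in H$, then each vote of $D$ agrees with $v$ on both these
pairs or on neither. So $D$ satisfies the never-middle condition for
$z$ on this triple, and so does $w$. By maximality, $w\in D$. This
gives $F(v,A)\subseteq F(v',A)$, and the converse is symmetric.
\end{proof}

\paragraph{Supports and blocks.}
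We view a class $H$ as a graph on $C$. Its \emph{support} $S(H)$ is
the set of its nonisolated vertices. Two candidates are
\emph{$H$-twins} if they are adjacent in $H$ to the same candidates.
Twins are never adjacent to each other, and all candidates outside
$S(H)$ are twins. The twin relation partitions $S(H)$ into at least
two parts, which we call the \emph{blocks} of $H$.

\begin{lemma}\label{lem:shape}
Each class $H$ is connected on $S(H)$. If $H$ is a maximal class of
$v\in D$, then $S(H)$ and all blocks of $H$ are intervals of $v$.
\end{lemma}
\begin{proof}
Let $H$ be a maximal class of $v$ (the vote $\dn H$ always qualifies),
and let $v'=v\setminus H$. Let $A$ be the vertex set of a component of
$H$ that has an edge. Suppose that some $z\notin A$ lies between two
members of $A$ in $v$. By connectivity, there is an edge $xy$ inside
$A$ with $x\succ_v z\succ_v y$. Then $v'$ reverses $xy$ but neither
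$xz$ nor $yz$, which is impossible. So $A$ is an interval of $v$ and,
likewise, of $v'$. By Lemma~\ref{lem:common}(a), $A=S(H)$.

Now let $x$ and $y$ be distinct members of one block, so that
$xy\notin H$. Suppose that $z$ lies between them in one of $v,v'$. If
$z$ were adjacent to both, then $xy$ would have to be reversed too.
Hence $z$ is adjacent to neither, and it lies between them in both
votes. So $x$, $y$, and the candidates between them form an interval
$B$ of both votes. Candidate $x$ is adjacent to someone, but to no one
in $B$. By Lemma~\ref{lem:common}(a), $H$ has no edge inside $B$. Each
candidate outside $B$ is adjacent to all of $B$ or to none of it, so
all members of $B$ are twins of $x$.
\end{proof}

We write $H\sqsubset J$ if $H$ and $J$ cross and $S(H)$ is contained
in a block of $J$. Crossing classes with equal supports are
\emph{mates}. To count mates, we use a theorem of \citet{gallai} (see
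\citealp{gs}): If the edges of a complete graph on at least two
vertices are colored so that no triangle has three different colors,
then the vertices can be partitioned into at least two nonempty parts
so that, in total, at most two colors appear between the parts.

\begin{lemma}\label{lem:cross}
If $H$ and $J$ cross, then $S(H)\cap S(J)=\emptyset$, or
$H\sqsubset J$, or $J\sqsubset H$, or $H$ and $J$ are mates. Each
class has at most one mate.
\end{lemma}
\begin{proof}
Let $v=\dn H\cup\dn J$. The class $H$ is maximal both in $v$ and in
$v\setminus J$, so $S(H)$ is an interval of these two neighbors along
$J$. By Lemma~\ref{lem:common}(a), either $S(J)\subseteq S(H)$, or $J$
has no edge inside $S(H)$. In the latter case all members of $S(H)$
are $J$-twins, so the supports are disjoint or $H\sqsubset J$. The
same holds with $H$ and $J$ exchanged, which proves the first claim.

Suppose that $H$ and $J$ are mates with support $S$. Color each pair
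inside $S$ according to whether it is in $H$, in $J$, or in neither.
Assume that a triangle has all three colors, and that $v$ ranks it as
$x\succ y\succ z$. Each of the votes $v\setminus H$ and $v\setminus J$
reverses exactly one of its pairs, and this pair cannot be $xz$. So
the vote $v\setminus(H\cup J)$ reverses $xy$ and $yz$ but not $xz$,
which is impossible. Hence Gallai's theorem applies. If $J$ had a
second mate, then this mate would lie within the third color. By
Lemma~\ref{lem:shape}, all three colors would then be connected on
$S$, so all three would appear between the parts of any partition.
This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:number}
The classes can be numbered so that $H$ precedes $J$ whenever $H<J$ or
$H\sqsubset J$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:shortcut}
  K<H\sqsubset J\quad\text{implies}\quad K<J\ \text{ or }\ K\sqsubset J.
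\end{equation}
Let $B$ be the block of $J$ that contains $S(H)$. Walk from $v=\dn J$
to $v'=\dn J\cup\dn H$ by adding one class at a time. The class $J$ is
maximal in every vote of this walk, so $B$ is an interval of each of
them. Lemma~\ref{lem:common}(b) gives $F(v,B)=F(v',B)$, and therefore
$w=v[v'|_B]$ is in $D$. The vote $w$ contains $H$, so it contains $K$.
Each pair of $w$ belongs to $\dn J$ or lies inside $B$. Hence either
$K\leq J$, or $K\not\leq J$ and $S(K)\subseteq B$. Moreover, $K$ and
$J$ are compatible, as both lie in $v'$, and $J\not\leq K$, as
otherwise $J<H$. So the first case gives $K<J$, and the second gives
$K\sqsubset J$.

Suppose that the union of the relations $<$ and $\sqsubset$ has a
directed cycle, and take a shortest one. It uses both relations, since
$<$ is a strict order and $\sqsubset$ strictly increases the support.
So it has consecutive steps $K<H\sqsubset J$. Here $K\neq J$, because
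$H$ and $J$ are incomparable, and \eqref{eq:shortcut} yields a shorter
cycle. Thus the union is acyclic, and we can sort it topologically.
\end{proof}

We fix such a numbering for the rest of the proof.

\paragraph{Anchors and splits.}
A class $H$ \emph{cuts} a set $A$ \emph{via} $z\notin A$ if $z$ is
adjacent in $H$ to some, but not all, members of $A$. It \emph{cuts}
$A$ if it does so via some candidate.

\begin{lemma}\label{lem:transport}
Let $w\subseteq v$ be votes of $D$, and let $A$ be an interval of $v$.
If no class in $v\setminus w$ cuts $A$, then $A$ is an interval of $w$
and $F(w,A)=F(v,A)$.
\end{lemma}
\begin{proof}
Walk from $v$ to $w$ by removing one class at a time. For each
$z\notin A$, each step reverses all pairs between $z$ and $A$ or none
of them. So $A$ remains an interval, and Lemma~\ref{lem:common}(b)
applies to every step.
\end{proof}

An \emph{anchor} is a vote of the form $\emptyset$, or $\dn J$ for a
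class $J$, or $\dn J\cup\dn J^*$ for mates $J$ and $J^*$. By
Lemma~\ref{lem:cross}, there are at most $1+2\binom m2\leq m^2$
anchors. Let $A$ be an interval of $v\in D$, and let
$\alpha,\beta\subseteq v$ be anchors. We say that $A$ is
\emph{$(\alpha,\beta)$-anchored} in $v$ if:
\begin{itemize}
\item $\alpha$ contains every class of $v$ that cuts $A$ via a
  candidate that $v$ ranks above $A$;
\item $\beta$ contains every class of $v$ that cuts $A$ via a
  candidate that $v$ ranks below $A$.
\end{itemize}
The key step is that an anchored interval can always be split into two
anchored intervals.

\begin{lemma}\label{lem:split}
Let $A$ be $(\alpha,\beta)$-anchored in $v\in D$, with $|A|\geq2$.
There are an anchor $\gamma\subseteq v$ and a split of $A$ into an
upper interval $A_1$ and a lower interval $A_2$ of $v$ such that:
\begin{enumerate}
\item[(a)] $A_1$ is $(\alpha,\gamma)$-anchored and $A_2$ is
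  $(\gamma,\beta)$-anchored in $v$;
\item[(b)] $\gamma$ contains every class of $v$ that has a pair
  between $A_1$ and $A_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Say that a class $H$ \emph{distinguishes} $A$ if the members of $A$
are not all $H$-twins. A split of $A$ divides the whole ranking $v$
into two sides. Say that $H$ \emph{bridges} the split if it
distinguishes $A$ and contains a pair $xz$ such that $x\in A$ and $z$
is on the other side from $x$.

It suffices to find a split and an anchor $\gamma\subseteq v$ that
contains every bridging class of $v$. Indeed, a class that cuts $A_1$
via a candidate above $A_1$ also cuts $A$ via this candidate, and a
class that cuts $A_1$ via a candidate below $A_1$ bridges the split.
The case of $A_2$ is symmetric, and a class with a pair between $A_1$
and $A_2$ bridges the split as well.

If no class of $v$ distinguishes $A$, take any split and
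$\gamma=\emptyset$. Otherwise, let $J$ be the last class of $v$, in
our numbering, that distinguishes $A$. Choose $a,b\in A$ that are
consecutive in $v$ and are not $J$-twins, and split $A$ between them.
Let $\gamma=\dn J\cup\dn J^*$ if $J$ has a mate $J^*\subseteq v$, and
let $\gamma=\dn J$ otherwise.

Suppose that a class $H$ of $v$ bridges this split through a pair
$xz$, where $x\in A$, and that $H\not\subseteq\gamma$. Let $v'$ be the
union of $J$ and all classes of $v$ that precede $J$. By
Lemmas~\ref{lem:ideal} and~\ref{lem:number}, we have $v'\in D$, and
$J$ is maximal in $v'$. By the choice of $J$, we have $H\subseteq v'$.

A class in $v\setminus v'$ does not distinguish $A$, so it has no pair
inside $A$. It has no pair between $z$ and $A$ either, for then it
would contain $xz$, which belongs to $H$. Hence $v$ and $v'$ agree on
$A\cup\{z\}$. In particular,
\begin{equation}\label{eq:between}
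  \text{$a$ and $b$ belong to the interval of $v'$ with endpoints $x$ and $z$.}
\end{equation}

Next, consider any class $K$ of $v'$ with $K\not\leq J$. It is
compatible with $J$ and precedes $J$, so it crosses $J$, and
$J\not\sqsubset K$. By Lemma~\ref{lem:cross},
\begin{equation}\label{eq:sides}
  S(K)\subseteq S(J)\quad\text{or}\quad S(K)\cap S(J)=\emptyset.
\end{equation}
This reasoning applies to $H$. Since $H$ is not the mate of $J$, two
cases remain.

If $H\sqsubset J$, then $x$ and $z$ lie in one block of $J$. This
block is an interval of $v'$, so by \eqref{eq:between} it contains $a$
and $b$. Thus $a$ and $b$ are $J$-twins, contrary to their choice.

If $S(H)\cap S(J)=\emptyset$, consider the vote
$v''=\dn H\cup\dn J\subseteq v'$. The sets $S(H)$ and $S(J)$ are
disjoint intervals of $v''$, so $v''$ ranks $x$ and $z$ both above
$S(J)$ or both below it. By \eqref{eq:sides}, no class in
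$v'\setminus v''$ has a pair between $S(J)$ and its complement. So the
same is true of $x$ and $z$ in $v'$. By \eqref{eq:between}, neither
$a$ nor $b$ is in $S(J)$. Again they are $J$-twins, a contradiction.
\end{proof}

\paragraph{The decomposition.}
The nodes are the triples $(\alpha,\beta,A)$, where $\alpha$ and
$\beta$ are anchors, $\alpha\cup\beta\in D$, and $A$ is an interval of
$\alpha\cup\beta$. The label of this node is $A$, and the root is
$(\emptyset,\emptyset,C)$. We include a rule
\[
  (\alpha,\beta,A)\to(\alpha,\gamma,A_1)\,(\gamma,\beta,A_2)
\]
between three nodes whenever the following conditions hold:
\begin{enumerate}
\item $w=\alpha\cup\beta\cup\gamma$ is a vote of $D$, in which $A$ is
  an interval consisting of $A_1$ followed by $A_2$;
\item every class of $w$ that cuts $A$ lies in $\alpha\cup\beta$,
  every one that cuts $A_1$ lies in $\alpha\cup\gamma$, and every one
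  that cuts $A_2$ lies in $\gamma\cup\beta$.
\end{enumerate}
A node is specified by two anchors and two positions, and a rule by
three anchors and three positions. So there are $O(m^6)$ nodes and
$O(m^9)$ rules, and we can list them in polynomial time.

To see that the root generates only votes of $D$, we show by induction
on $|A|$ that each node $(\alpha,\beta,A)$ generates a subset of
$F(\alpha\cup\beta,A)$. This is clear if $|A|=1$. Consider a rule as
above, and let $\sigma_1$ and $\sigma_2$ be generated by the two nodes
on its right-hand side. By induction and Lemma~\ref{lem:transport}, we
have $\sigma_i\in F(w,A_i)$ for $i\in\{1,2\}$. No triple has two
members in $A_1$ and two in $A_2$. So on each triple the vote
$w[\sigma_1\sigma_2]$ agrees with $w[\sigma_1]$ or with $w[\sigma_2]$,
and hence it satisfies the never conditions of $D$. Using
Lemma~\ref{lem:transport} once more, we get
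$\sigma_1\sigma_2\in F(w,A)=F(\alpha\cup\beta,A)$. For the root, this
fiber is $D$.

Conversely, we show by induction on $|A|$ that if $A$ is
$(\alpha,\beta)$-anchored in $v\in D$, then $(\alpha,\beta,A)$ is a
node and it generates $v|_A$. It is a node by Lemmas~\ref{lem:ideal}
and~\ref{lem:transport}, which settles the case $|A|=1$. If
$|A|\geq2$, take $\gamma$, $A_1$, and $A_2$ from
Lemma~\ref{lem:split}, and let
$w=\alpha\cup\beta\cup\gamma\subseteq v$. Then $w\in D$. All three
sets $A,A_1,A_2$ are anchored in $v$, so condition~2 holds and, by
Lemma~\ref{lem:transport}, they are intervals of $w$. By
Lemma~\ref{lem:split}(b), the votes $v$ and $w$ agree on the pairs
between $A_1$ and $A_2$, so condition~1 holds too. Thus the rule is
present. By induction, the nodes on its right-hand side generate
$v|_{A_1}$ and $v|_{A_2}$, whose concatenation is $v|_A$.

No class cuts $C$, so $C$ is $(\emptyset,\emptyset)$-anchored in every
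$v\in D$. Therefore the root generates all of $D$. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}

Compute the decomposition from Theorem~\ref{thm:main}. The cost of a
ranking $\sigma$ of a subset of $C$ is
$\sum_{a\succ_\sigma b}f(a,b)$. Let $\mathrm{opt}(N)$ be the least
cost of a ranking generated by node $N$, or $\infty$ if there is none.
If $N$ is labeled with a single candidate, then $\mathrm{opt}(N)=0$.
Otherwise,
\[
  \mathrm{opt}(N)=\min_{N\to N_1N_2}\Big(\mathrm{opt}(N_1)
  +\mathrm{opt}(N_2)+\sum_{a\in A_1}\sum_{b\in A_2}f(a,b)\Big),
\]
where $A_i$ is the label of $N_i$. We evaluate this recurrence in
order of increasing label size, which takes polynomial time. The value
at the root is the minimum cost over $D$, and following the minimizing
rules yields an optimal vote. \qed

\subsection{Proof of Theorem~\ref{thm:fpras}}

Draw $n$ independent uniform votes $u$. For each of them, use
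Corollary~\ref{cor:closest} to compute $1-2\,\swap(D,u)/\binom m2$,
and output the average. These values lie in $[-1,1]$ and have mean
$\out(D)$. By Hoeffding's inequality, for
$n=\lceil2\eta^{-2}\ln(2/\delta)\rceil$ the additive error exceeds
$\eta$ with probability at most $\delta$. We take
$\eta=\varepsilon/m^3$, so it remains to show that
$\out(D)\geq1/m^3$.

Any two votes form a Condorcet domain, so the maximal domain $D$
contains distinct votes $v$ and $v'$. Let
$\Delta(u)=\swap(u,v)-\swap(u,v')$. Both distances have mean
$\binom m2/2$, and their minimum is their average minus
$|\Delta(u)|/2$. Hence $\out(D)\geq\E|\Delta(u)|/\binom m2$. Fix a
pair on which $v$ and $v'$ disagree. Its two candidates are
consecutive in $u$ with probability $2/m$, and in this case exchanging
them changes $\Delta(u)$. So $\Delta(u)\neq0$ with probability at
least $1/m$, and the bound follows. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

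The decision problem is in NP, with a vote of $D$ as the certificate.
For a graph $G$ with $n$ vertices, let $\rho n$ be the size of its
largest independent set. It is NP-hard to distinguish $\rho\geq0.24$
from $\rho\leq0.13$. This is a standard consequence of the theorem of
\citet{hastad} that, for systems of linear equations modulo~$2$ with
three variables each, it is NP-hard to distinguish whether at least
$98\%$ or at most $52\%$ of the equations can be satisfied. (Take one
vertex for each of the four satisfying assignments of each equation,
and join inconsistent assignments.)

Given $G$, let $t=10^4$, $p=tn$, and $m=10p$. The candidates are
$c_1,\dots,c_m$. We distribute the indices $1,\dots,p$ among the
vertices, $t$ to each, and call two of these indices adjacent if their
vertices are adjacent. For adjacent $i$ and $j$, the triple
$\{c_i,c_j,c_m\}$ receives the never-bottom condition for $c_m$. Every
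other triple receives the never-middle condition for its candidate of
least index. Let $D$ be the domain given by this list.

Let $i\leq m-2$. For each $j>i$ with $j\neq m-1$, the triple
$\{c_i,c_j,c_{m-1}\}$ has the never-middle condition for $c_i$. So
each vote of $D$ ranks $c_i$ above all later candidates or below all
of them, and it is one of the votes $v_R$ of $\GScat$. Conversely,
each $v_R$ satisfies all our never-middle conditions. It satisfies the
never-bottom ones exactly when $R$ contains no two adjacent indices.

For a vote $u$ and $i<m$, let
\[
  X_i=|\{j>i:c_i\succ_u c_j\}|-|\{j>i:c_j\succ_u c_i\}|,
  \qquad X_i^+=\max(X_i,0).
\]
Then $\swap(u,v_R)=\swap(u,v_\emptyset)-\sum_{i\in R}X_i$. Give each
vertex $x$ the weight $W_x$ equal to the sum of $X_i^+$ over its $t$
indices, and let $M$ be the largest weight of an independent set of
$G$. Optimizing over $R$, we get
\begin{equation}\label{eq:hard}
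  \swap(D,u)=\swap(u,v_\emptyset)-\sum_{i=p+1}^{m-1}X_i^+-M.
\end{equation}

First, let $u$ be $c_1\succ\dots\succ c_m$. For $i\leq p$ we have
$X_i=m-i\in[0.9m,m]$, so $0.9\rho mp\leq M\leq\rho mp$. Thus
$M\geq0.216mp$ if $\rho\geq0.24$, and $M\leq0.13mp$ if $\rho\leq0.13$.
The other terms on the right-hand side of \eqref{eq:hard} are easy to
compute, so the decision problem is NP-hard.

Next, let $u$ be uniform. The positions of the candidates $c_i$ within
$\{c_i,\dots,c_m\}$ are independent and uniform. So the variables
$X_i$ are independent, and $X_i$ is uniform on $\{-q,-q+2,\dots,q\}$,
where $q=m-i$. Summing the positive values gives
\[
  \E X_i^+=\frac{\lfloor(q+1)^2/4\rfloor}{q+1}
  \in\Big[\frac q4,\frac{q+1}4\Big].
\]
It follows that $0.225mt\leq\E W_x\leq0.25mt$ for each vertex $x$.
Also, $W_x$ is a sum of $t$ independent variables with values in
$[0,m]$, so $\E|W_x-\E W_x|\leq m\sqrt t/2=0.005mt$. For a lower bound
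on $\E M$, we use a fixed largest independent set. For an upper bound,
we replace each weight by its mean and add all the absolute
deviations. This gives
\[
  0.225\rho\,mp\leq\E M\leq(0.25\rho+0.005)\,mp.
\]
So $\E M\geq0.054mp$ if $\rho\geq0.24$, and $\E M\leq0.0375mp$ if
$\rho\leq0.13$. Since $\E\,\swap(u,v_\emptyset)=\binom m2/2$,
Equation~\eqref{eq:hard} yields
\[
  \out(D)=\frac{2}{\binom m2}\Big(\sum_{i=p+1}^{m-1}\E X_i^++\E M\Big).
\]
The sum can be computed exactly in polynomial time. The ranges of
$\out(D)$ in the two cases are separated by at least
$2\cdot0.0165mp/\binom m2>0.0066>2/400$. Hence an approximation with
additive error $1/400$ tells the two cases apart. \qed

\end{document}
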